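# On the estimation of varextropy with a fixed window

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spacing estimators of varextropy are known to be consistent when the window size $m$ grows suitably with the sample size $n$. We determine what can be achieved with $m$ fixed, for densities on $[0,\infty)$ that are bounded by a known constant $M$ and have uniformly bounded variation. Among all functions of the unordered disjoint $m$-spacings, the minimax mean squared error (MSE) is asymptotic to
$$\frac{m!\,M^4}{16(4-m)\,n}\Big(\frac{\log n}{\pi}\Big)^{4-m}\quad(m=1,2,3),\qquad \frac{3M^4\log\log n}{2n}\quad(m=4).$$
We also consider Lipschitz functions of averages over overlapping windows, with dimension, summands and Lipschitz constant of size $n^{o(1)}$. For this class the minimax MSE is asymptotically smaller by the factor $m$. In both classes the order $1/n$ is attainable if and only if $m\ge5$. The lower bounds hold already for nonincreasing densities. Corresponding results are proved for $\int f^{r+1}$ with $r$ a positive integer.

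## 1. Introduction

Let $X$ be a nonnegative random variable with density $f$ and distribution function $F$. For an integer $r\ge1$, write
$$\Theta_r(f)=E f^r(X)=\int_0^\infty f^{r+1}(x)\,dx .$$
The extropy of Lad et al. (2015) is $J(f)=-\Theta_1(f)/2$. The varextropy of Vaselabadi et al. (2021) is
$$VJ(f)=\operatorname{Var}\big[-\tfrac12 f(X)\big]=\tfrac14\{\Theta_2(f)-\Theta_1^2(f)\}.$$

Estimation of such functionals from the $m$-spacings $X_{(i+m)}-X_{(i)}$ goes back to Vasicek (1976) and van Es (1992). Goodarzi and Zamini (2024) proposed five estimators of varextropy; see also Chaudhary and Gupta (2024). Their first estimator, $VJV_{m,n}$, is a quadratic function of two averages over the $m$-spacings. They proved its strong consistency for bounded $f$ when $m/\log n\to\infty$ and $m/n\to0$, without a rate. We ask how small the window can be made, and at what cost, when the functions being averaged and the way of combining them may be changed.

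For fixed $m$, a normalized $m$-spacing near $x$ is approximately a gamma variable $T$ with shape $m$ and rate $f(x)$ (Pyke, 1965). Limit theorems for fixed windows were given by Holst (1979) and Hall (1984). Leonenko et al. (2008) and Ryu et al. (2022) used the same approximation for nearest neighbour estimators, which estimate $f^r(x)$ by a multiple of $T^{-r}$. This has a finite mean only if $m>r$ and a finite variance only if $m>2r$. For $r<m<2r$, the variance bound that Ryu et al. obtain by truncation loses a power of $n$. We show that only a logarithmic loss is needed, even for $m=1$, and we find that loss with its constant. For varextropy the answer is as follows, with the classes defined in Subsection 2.1.

| $m$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $n\times$ minimax MSE, disjoint | $\frac{M^4\log^3n}{48\pi^3}$ | $\frac{M^4\log^2n}{16\pi^2}$ | $\frac{3M^4\log n}{8\pi}$ | $\frac{3M^4\log\log n}{2}$ | $\asymp1$ |
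| $n\times$ minimax MSE, overlapping | $\frac{M^4\log^3n}{48\pi^3}$ | $\frac{M^4\log^2n}{32\pi^2}$ | $\frac{M^4\log n}{8\pi}$ | $\frac{3M^4\log\log n}{8}$ | $\asymp1$ |

The closest lower bounds known to us concern tests and mixtures. Lockhart (2016), following Chibisov, showed that tests based on unordered simple spacings are inefficient. For independent observations from a mixture, Donoho and Liu (1991) and Polyanskiy and Wu (2019) reduce the risk for a linear functional, up to constant factors, to a modulus of continuity. The latter authors evaluate such moduli by complex analysis. Rebafka and Roueff (2010) use orthogonal polynomials for exponential mixtures. We draw on these ideas and on the moment matching priors of Lepski et al. (1999). The additional steps are a passage from dependent spacings to a mixture, and the use of one family of Blaschke products to obtain the same constant in both directions.

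Section 2 constructs the estimators and bounds their MSE. Section 3 proves the matching lower bounds, and Section 4 concludes.

## 2. Varextropy estimation with a fixed window

### 2.1 Two classes of estimators

Fix $0<M\le M_1$. Let $\mathcal F$ be the set of right-continuous densities on $[0,\infty)$ with $f\le M$ and total variation at most $M_1$. Let $\mathcal F_\downarrow\subset\mathcal F$ consist of the nonincreasing step densities bounded by $M$. For an i.i.d. sample and $1\le i\le n-m$, put
$$W_i=n\big(X_{(i+1)}-X_{(i)},\dots,X_{(i+m)}-X_{(i+m-1)}\big),\qquad T_i=n(X_{(i+m)}-X_{(i)}).$$
Let $\mathcal I=\{i\le n-m:\ i\equiv1 \pmod m\}$.

* The class $\mathcal D_m$ contains all measurable functions of the unordered collection $\{T_i:i\in\mathcal I\}$.
* The class $\mathcal O_m$ contains all sequences $G_n\big(n^{-1}\sum_{i\le n-m}\varphi_n(W_i)\big)$ with measurable $\varphi_n:(0,\infty)^m\to\mathbb R^{d_n}$, where $d_n$, $\sup|\varphi_n|$ and the Lipschitz constant of $G_n$ are at most $n^{o(1)}$.

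Some restriction is needed in $\mathcal O_m$, because for $m\ge2$ the vectors $W_i$ can almost surely be put back in order by matching their overlaps. The class contains the versions of $VJV_{m,n}$ in which $1/T_i$ is truncated at a level $n^{o(1)}$.

For $m\le 2r$ define
$$\mathcal R_{r,m}(n)=\frac{(m-1)!\,M^{2r}}{((r-1)!)^2\,n}\times\begin{cases}\dfrac{(\log n/\pi)^{2r-m}}{2r-m},&m<2r,\\[2mm] \log\log n,&m=2r.\end{cases}$$
Constants $c,C$ may depend on $m,r,M,M_1$ and on the parameter $\rho$ introduced next. For a measure, $\|\cdot\|$ denotes the total variation norm.

### 2.2 Two auxiliary results

**Lemma 2.1.** *For each $\rho\in(0,1)$ there is $\beta=\beta(\rho)>0$, with $\beta/(1-\rho)\to\pi/2$ as $\rho\to1$, such that the following holds. For every integer $D\ge2$ there are a number $K$ and a signed measure $\alpha$ on $[0,\rho]$, with moments $q_k=\int t^k\,d\alpha$, such that, as $D\to\infty$, $K/D$ has a positive finite limit and:*

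*(a) with $e_k=q_k-1\{k<K\}$, we have $\sum_{k\ge0}(k+1)^s(|e_k|+e_k^2)=o(K^{s+1})$ for every real $s$;*

*(b) with $Q(z)=\sum q_kz^k$, each fixed derivative of $Q(z)-(1-z)^{-1}$, including that of order zero, is bounded on $[0,\rho]$ by $e^{-(\beta-o(1))K}$;*

*(c) $\|\alpha\|\le e^{(\beta+o(1))K}$.*

*Proof.* Let $\mathsf g(z,t)=\log|(1-tz)/(z-t)|$. We use classical facts about Green potentials (Saff and Totik, 1997, Section II.5). A unique probability measure $\sigma$ on $[0,\rho]$ minimizes $\iint\mathsf g\,d\sigma\,d\sigma$. Its potential $u(z)=\int \mathsf g(z,t)\,d\sigma(t)$ is continuous on the closed unit disc, vanishes on the circle, and equals the minimal energy $V$ on $[0,\rho]$.

Choose Fekete points $t_1,\dots,t_D\in[0,\rho]$, that is, minimizers of $\sum_{a\ne b}\mathsf g(t_a,t_b)$. Integration against $\sigma$ gives
$$\sum_{b\ne a}\mathsf g(t_a,t_b)=\min_{z\in[0,\rho]}\sum_{b\ne a}\mathsf g(z,t_b)\le(D-1)V. \tag{1}$$
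By lower semicontinuity of the energy and uniqueness of $\sigma$, their empirical measures converge weakly to $\sigma$. Set
$$B(z)=\prod_{a=1}^D\frac{z-t_a}{1-t_az},\qquad K=B'(1)=\sum_a\frac{1+t_a}{1-t_a},\qquad \beta=\frac V{|u'(1)|}.$$
Then $B(1)=1$, $K\ge D$, $K/D\to|u'(1)|$ and $VD\sim\beta K$.

Expand $(1/B(w)-1)/(1-w)$ in partial fractions and put $w=1/z$. Since $B(1/z)=1/B(z)$, we obtain
$$Q(z):=\frac{1-B(z)}{1-z}=\sum_a\frac{\alpha_a}{1-t_az},\qquad \alpha_a=\frac1{(1-t_a)B'(t_a)}.$$
Take $\alpha=\sum_a\alpha_a\delta_{t_a}$. By (1), $|B'(t_a)|\ge e^{-VD}$, which proves (c).

For fixed $A$, the average $D^{-1}\sum_a\min\{\mathsf g(z,t_a),A\}$ converges uniformly on $[0,\rho]$ to $\int\min\{\mathsf g(z,t),A\}\,d\sigma(t)$. By Dini's theorem, this integral increases uniformly to $V$ as $A\to\infty$. Hence $|B|\le e^{-(V-o(1))D}$ on $[0,\rho]$, and the same is true after any fixed number of factors is removed. Leibniz's rule gives (b).

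For (a), note that $\sum e_kz^k=(z^{\lceil K\rceil}-B(z))/(1-z)$. Consider $z=e^{(1+iy)/K}$ with $|y|\le\pi K$. Each factor of $B$ has modulus at most $1+C/K$, so $B$ is bounded there. For fixed $y$, both $B(z)$ and $z^{\lceil K\rceil}$ tend to $e^{1+iy}$. Also $|1-z|\ge c|1+iy|/K$. Parseval's identity and dominated convergence yield
$$\sum_k e_k^2e^{2k/K}=o(K). \tag{2}$$
On $|z|=1/2$ we have $|B(z)|\le e^{-cK}$. By Cauchy's estimate, $|e_k|\le e^{-c'K}$ for $k\le c'K$, for some $c'>0$. For $k>c'K$, use (2) and the Cauchy–Schwarz inequality. This proves (a).

It remains to find the limit of $\beta$. The function $u/V$ is the harmonic measure of $[0,\rho]$ in the slit disc. With $R=(1+\rho)/(1-\rho)$, the map $x=R(1-z)/(1+z)$ sends the disc to the right half-plane and the slit to $[1,R]$. It sends $1$ to $0$, with $|x'(1)|=R/2$. As $R\to\infty$, the harmonic measure of $[1,R]$ increases to that of $[1,\infty)$, which is $\frac2\pi\operatorname{Re}\arcsin x$. Odd reflection in the imaginary axis shows that the derivatives at $0$ converge as well. Thus $1/\beta\sim(2/\pi)(R/2)$. ∎

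Let $\gamma$ be the gamma density with shape $m$ and rate $1$. Let $L_k=L_k^{(m-1)}$ be the Laguerre polynomials and $b_k=\binom{k+m-1}{k}$, so that $\int L_jL_k\gamma=b_k\delta_{jk}$. The Laguerre formulas used below are in Olver et al. (2010, Chapter 18). Put
$$h_k=\frac{(k+1)^{r-1}}{(r-1)!},\qquad \Sigma=\sum_{k<K}\frac{h_k^2}{b_k}.$$
For $m\le2r$,
$$\Sigma\sim\frac{(m-1)!}{((r-1)!)^2}\times\begin{cases}K^{2r-m}/(2r-m),&m<2r,\\ \log K,&m=2r.\end{cases} \tag{3}$$
We call coefficients $c_k=h_k(1\{k<K\}+\varepsilon_k)$ *admissible* if $\sum_k(h_k^2/b_k)(|\varepsilon_k|+\varepsilon_k^2)=o(\Sigma)$.

**Lemma 2.2.** *Let $m\le2r$.*

*(a) If $j\ge0$ is fixed and $|\tilde h_k/h_k-1|\le C(1+k/K)^2/(k+1)$, then $c_k=\tilde h_kq_{k+j}$ is admissible.*

*(b) If $(c_k)$ is admissible and $\Psi=\sum c_kL_k/b_k$, then $\int\Psi^2\gamma\sim\Sigma$, and $\int_\tau^\infty\Psi^2\gamma=o(\Sigma)$ for every $\tau>0$.*

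*Proof.* In (a),
$$\varepsilon_k=\frac{\tilde h_k}{h_k}\big(e_{k+j}-1\{K-j\le k<K\}\big)+\Big(\frac{\tilde h_k}{h_k}-1\Big)1\{k<K\}.$$
The claim follows from Lemma 2.1(a), from $h_k^2/b_k\asymp(k+1)^{2r-m-1}$, and from $\sum_{k\le K}(k+1)^{2r-m-2}=o(\Sigma)$.

The first assertion of (b) follows from orthogonality. For the second, let $\chi$ equal $1$ on $[0,1-\delta]$, vanish on $[1,\infty)$, and be linear in between. Put $a_k=h_k\chi(k/K)/b_k$ and $\Psi^*=\sum a_kL_k$. Then $\int(\Psi-\Psi^*)^2\gamma\le(C\delta+o(1))\Sigma$. Since $L_k^{(m-1)}=L_k^{(m)}-L_{k-1}^{(m)}$,
$$\int x\,\Psi^{*}(x)^2\gamma(x)\,dx=m\sum_k\binom{k+m}{k}(a_k-a_{k+1})^2\le C_\delta\sum_{k\le K}(k+1)^{2r-m-2}=o(\Sigma).$$
Apply Markov's inequality and let $\delta\to0$. ∎

### 2.3 The proposed estimators

For a function $\phi$, let
$$A^d(\phi)=\frac mn\sum_{i\in\mathcal I}\phi(T_i),\qquad A^o(\phi)=\frac1n\sum_{i\le n-m}\phi(T_i).$$
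Under $E_\lambda$, the variables $S_1,\dots,S_m$ are independent exponentials with rate $\lambda$, and $T$ is their sum. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma 2.3.** *Fix $M'>M$. Suppose that $\phi=\phi_n$ satisfies $|\phi(t)|+(1+t^2)|\phi'(t)|\le C_n=n^{o(1)}$. Suppose also that, for $0<\lambda\le M'$,*
$$|E_\lambda\phi(T)-\lambda^r|\le n^{-1/2},\qquad E_\lambda\phi(T)^2\le v_n,\qquad E_\lambda\big[E_\lambda(\phi(T)\mid S_1,\dots,S_{m-1})^2\big]\le v_n'.$$
*Then, uniformly over $\mathcal F$,*
$$\|A^d(\phi)-\Theta_r\|_2\le\sqrt{mv_n/n}+O(n^{-1/2}),$$
$$\|A^o(\phi)-\Theta_r\|_2\le\sqrt{v_n/n}+\sqrt{mv'_n/n}+O(n^{-1/2}).$$

*Proof.* Put $U_i=F(X_{(i)})$, $U_0=0$ and $f_i=f(X_{(i)})$. By Rényi's representation, the variables $\mathcal E_l=(n-l+1)\log\{(1-U_{l-1})/(1-U_l)\}$ are independent standard exponentials. Let $\mathcal G_i=\sigma(\mathcal E_1,\dots,\mathcal E_i)$ and
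$$\Gamma_i=\sum_{l=1}^m\mathcal E_{i+l},\quad Y_i=n(U_{i+m}-U_i),\quad R_i=\frac{n-i}{n(1-U_i)},\quad \Lambda_i=f_i\min\{R_i,M'/M\}.$$
Here $\Lambda_i\in(0,M']$ is $\mathcal G_i$-measurable, and $\Gamma_i$ is independent of $\mathcal G_i$.

We first replace $T_i$ by $\Gamma_i/\Lambda_i$. Outside an event of probability $O(n^{-3})$, all $n(U_{j+1}-U_j)$ exceed $n^{-4}$, and every $i\le n-n^{1/4}$ satisfies $R_i\le M'/M$ and $\Gamma_i\le\log^2n$. The exceptional event and the last $n^{1/4}$ indices contribute $n^{-3/4+o(1)}$ in $L^2$. We exclude them in the next two estimates.

We have $1/T_i=\bar f_i/Y_i$, where $\bar f_i$ is the average of $f$ over $[X_{(i)},X_{(i+m)}]$. Put $Y(x)=n(U_{j+1}-U_j)$ if $X_{(j)}<x\le X_{(j+1)}$, and $Y(x)=\infty$ if there is no such $j$. Since $t^2|\phi'(t)|\le C_n$,
$$\sum_i|\phi(T_i)-\phi(Y_i/f_i)|\le C_n\sum_i\frac{|\bar f_i-f_i|}{Y_i}\le mC_n\int\frac{|df|(x)}{Y(x)}. \tag{4}$$
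The two uniform order statistics surrounding $F(x)$ have joint density at most $n^2$, so $Y(x)$ has density at most $y$ at the point $y$. Hence $E[Y(x)^{-2};\,Y(x)\ge n^{-4}]\le1+4\log n$. By Minkowski's inequality, (4) is $n^{o(1)}$ in $L^2$.

Next,
$$Y_i=n(1-U_i)\Big\{1-\exp\Big(-\sum_{l=1}^m\frac{\mathcal E_{i+l}}{n-i-l+1}\Big)\Big\}=\frac{\Gamma_i}{R_i}\Big\{1+O\Big(\frac{\log^2n}{n-i}\Big)\Big\}.$$
Since $t|\phi'(t)|\le C_n$, this gives $\sum_i|\phi(Y_i/f_i)-\phi(\Gamma_i/\Lambda_i)|\le n^{o(1)}$. The replacement therefore changes either average by $o(n^{-1/2})$ in $L^2$.

Now $E[\phi(\Gamma_i/\Lambda_i)\mid\mathcal G_i]=\Lambda_i^r+O(n^{-1/2})$. The beta distribution of $U_i$ gives
$$\|\Lambda_i^r-f_i^r\|_2\le C\|R_i^{-1}-1\|_2\le C(n-i)^{-1/2}.$$
By bounded variation, both averages of $f_i^r$ are within $O(1/n)$ of $n^{-1}\sum_{i\le n}f^r(X_i)$. So the averages of the conditional means are within $O(n^{-1/2})$ of $\Theta_r$ in $L^2$.

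The centred terms $\phi(\Gamma_i/\Lambda_i)-E[\phi(\Gamma_i/\Lambda_i)\mid\mathcal G_i]$, $i\in\mathcal I$, are orthogonal, with second moments at most $v_n$. This proves the first bound.

For the second, split each centred term at its conditional expectation given $\mathcal G_{i+m-1}$. The parts $\phi(\Gamma_i/\Lambda_i)-E[\phi(\Gamma_i/\Lambda_i)\mid\mathcal G_{i+m-1}]$ are orthogonal over all $i$, with second moments at most $v_n$. The remaining parts are orthogonal within each residue class modulo $m$, with second moments at most $v_n'$. ∎

We now choose $\phi$. Fix $\rho$, put $M'=M/\rho$ and $\mu=M'(1-\rho)/\rho$, and choose $D$ in Lemma 2.1 so that $\beta K\sim(\log n)/(2\rho)$. Define
$$\psi_j(x)=\begin{cases}E\,e^{-x\zeta_j},\quad \zeta_j\sim\mathrm{Beta}(j,m-j),&1\le j<m,\\ e^{-x}L_{j-m}(x)/b_{j-m},&j\ge m,\end{cases}$$
$$\phi_r(t)=\mu^r\sum_{k\ge0}\binom k{r-1}q_k\,\psi_{k+1}(\mu t).$$
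With $A=A^d$ or $A=A^o$, we estimate $\Theta_r$ by $A(\phi_r)$ and varextropy by
$$\widehat{VJ}=\tfrac14\big\{A(\phi_2)-[A(\phi_1)]^2\big\},$$
where $[\,\cdot\,]$ is projection onto $[0,M]$.

**Theorem 2.4.** *Let $m\le 2r$. If $\rho\to1$ sufficiently slowly with $n$, then $A^d(\phi_r)\in\mathcal D_m$, $A^o(\phi_r)\in\mathcal O_m$, and*
$$\sup_{\mathcal F}E\big(A^d(\phi_r)-\Theta_r\big)^2\le(1+o(1))\,m\mathcal R_{r,m}(n),$$
$$\sup_{\mathcal F}E\big(A^o(\phi_r)-\Theta_r\big)^2\le(1+o(1))\,\mathcal R_{r,m}(n).$$
*If $m>2r$ and $\rho$ is fixed, both risks are $O(1/n)$. The same statements hold for the two versions of $4\widehat{VJ}$ as estimators of $4VJ$, with $r=2$.*

*Proof.* First keep $\rho$ fixed. For $0<\lambda\le M'$, put $z=\lambda/(\lambda+\mu)\in(0,\rho]$. Then $E_\lambda\psi_j(\mu T)=z^j$. For $j<m$ this holds because $T\zeta_j$ is gamma with shape $j$. For $j\ge m$ it follows from
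$$\int_0^\infty e^{-sx}x^{m-1}L_k(x)\,dx=(m-1)!\,b_k\frac{(s-1)^k}{s^{m+k}}.$$
Consequently
$$E_\lambda\phi_r(T)=\mu^rz^r\frac{Q^{(r-1)}(z)}{(r-1)!}.$$
Since $\lambda^r=\mu^rz^r(1-z)^{-r}$, Lemma 2.1(b) bounds the bias by $n^{-1/(2\rho)+o(1)}\le n^{-1/2}$.

Recall that $|L_k^{(a)}(x)|\le\binom{k+a}{k}e^{x/2}$ for $a,x\ge0$, and that $(L_k^{(a)})'=-L_{k-1}^{(a+1)}$. Together with the boundedness of the beta densities, this gives $|\psi_j|+(1+x^2)|\psi_j'|\le Cj$. By Lemma 2.1(a), we can take $C_n=O(K^{r+1})$.

Up to a uniformly bounded term, $\phi_r(t)$ equals $\mu^re^{-\mu t}\Psi(\mu t)$, where $\Psi=\sum c_kL_k/b_k$ and $c_k=\binom{k+m-1}{r-1}q_{k+m-1}$. The density of $\mu T$, multiplied by $e^{-2x}$, is at most $(M'/\mu)^m\gamma(x)$. If $m>2r$, then $\sum c_k^2/b_k=O(1)$ by Lemma 2.1(a), and Lemma 2.3 finishes the proof for $\Theta_r$.

If $m\le2r$, Lemma 2.2 allows
$$v_n=(1+o(1))M'^m\mu^{2r-m}\Sigma.$$
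It also gives $E_\lambda[\phi_r^2;\,T>\tau]=o(\Sigma)$, uniformly in $\lambda$. By the conditional Cauchy–Schwarz inequality,
$$E_\lambda(\phi_r1\{T\le\tau\}\mid S_1,\dots,S_{m-1})^2\le M'\tau\,E_\lambda(\phi_r^2\mid S_1,\dots,S_{m-1}).$$
Letting $\tau\to0$ shows that we may take $v_n'=o(\Sigma)$.

Finally, $\mu K/\log n\to\mu/(2\rho\beta)$, and this limit tends to $M/\pi$ as $\rho\to1$. Lemma 2.3, relation (3) and a diagonal choice of $\rho$ give the stated bounds. For varextropy, the projection makes the error of the squared term at most $2M|A(\phi_1)-\Theta_1|$. This is of smaller order when $m\le4$, and is $O(n^{-1/2})$ in $L^2$ when $m\ge5$. ∎

**Remark 2.5.** Without truncation, $VJV_{m,n}$ has infinite MSE for $m\le4$ and $n\ge m+2$, even for uniform data. Indeed, it is at least a positive multiple of $(1/T_1-1/T_2)^2$, while $P(T_1<t,\,T_2>1)\asymp t^m$ as $t\to0$. This covers the windows $m=3$ and $m=4$ used for $n=10$ and $n=20$ in the simulations of Goodarzi and Zamini (2024).

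## 3. Lower bounds

Until Remark 3.5 we assume $m\le2r$. Fix $\rho$ and put
$$\lambda_0=\rho M,\qquad \eta=(1-\rho)\rho^2M.$$
Now choose $D$ so that $\beta K\sim(\rho/2)\log n$. The limit of $\eta K/\log n$ tends to $M/\pi$ as $\rho\to1$. Let $g_\lambda$ be the gamma density with shape $m$ and rate $\lambda$.

### 3.1 A least favourable perturbation

**Lemma 3.1.** *There is a signed measure $\nu$ on $[\eta,\rho^2M]$, with $O(\log^2n)$ atoms, total mass zero and $\|\nu\|\le n^{\rho/2+o(1)}$, such that*
$$\int\lambda^r\,d\nu\sim\eta^r\Sigma,\qquad\text{and, if }r=2,\qquad\int\lambda\,d\nu=o(\Sigma). \tag{5}$$
*Moreover, there are numbers $\epsilon_n\to0$ with $\epsilon_n\ge1/\log n$, and a decomposition $p:=\int g_\lambda\,d\nu=p_0+p_1$ with $\int p_0=\int p_1=0$, such that*
$$\int\frac{p_0^2}{g_{\lambda_0}}+\frac1{\epsilon_n}\int\frac{p_1^2}{g_\eta}\le(1+o(1))\Big(\frac\eta{\lambda_0}\Big)^m\Sigma. \tag{6}$$

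*Proof.* Put $u=1-K^{-2}$. Form the multiplicative convolution of $\alpha/(r-1)!$, the $\mathrm{Beta}(1,m-1)$ law (read $\delta_1$ if $m=1$), and $r-1$ copies of $K^2(\delta_1-\delta_u)$. If $r=1$, subtract $q_0\delta_0$. The result is a measure on $[0,\rho]$ with total mass zero and norm at most $n^{\rho/2+o(1)}$. Its moments are $c_k/b_k$, where $c_0=0$ and
$$c_k=\frac{\{K^2(1-u^k)\}^{r-1}}{(r-1)!}\,q_k\qquad(k\ge1).$$
Since $0\le k-K^2(1-u^k)\le k^2/K^2$, these coefficients are admissible by Lemma 2.2(a).

By Carathéodory's theorem, we can replace the positive and negative parts by measures with $O(K^2)$ atoms and the same moments up to order $K^2$. A moment of order $k>K^2$ changes by at most $e^{CK}\rho^k$, which preserves admissibility. We keep the notation $c_k/b_k$ for the new moments.

Let $\nu$ be the image of this measure under $\lambda=\eta/(1-t)$. Then
$$\int\lambda^j\,d\nu=\eta^j\sum_k\binom{k+j-1}{k}\frac{c_k}{b_k},$$
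and admissibility gives (5).

The Laguerre generating function reads $g_\lambda(x)=g_\eta(x)\sum_kt^kL_k(\eta x)$. Thus $p(x)=g_\eta(x)\Psi(\eta x)$, with $\Psi$ as in Lemma 2.2(b). We can therefore choose $\tau_n\to0$ and $\epsilon_n\to0$ so slowly that $\int_{\tau_n}^\infty p^2/g_\eta=o(\epsilon_n\Sigma)$. Put
$$a=\int_0^{\tau_n}p,\qquad p_0=p1_{[0,\tau_n]}-ag_{\lambda_0},\qquad p_1=p-p_0.$$
Then
$$\int \frac{p_0^2}{g_{\lambda_0}}\le\int_0^{\tau_n}\frac{p^2}{g_{\lambda_0}}\le\Big(\frac{\eta}{\lambda_0}\Big)^me^{\lambda_0\tau_n}\int \frac{p^2}{g_\eta}.$$
Since $\int p=0$, we have $a^2\le\int_{\tau_n}^\infty p^2/g_\eta$. As $g_{\lambda_0}/g_\eta$ is bounded, $\int p_1^2/g_\eta=o(\epsilon_n\Sigma)$. This proves (6). ∎

### 3.2 Step densities and exponential runs

List the atoms of $\nu$ as $\lambda_1>\dots>\lambda_{a_*-1}$, with masses $\nu_a$, and put $\lambda_{a_*}=\eta$. For $|\theta|\le n^{-1/2}$, define probability weights by
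$$w_\theta(a)=n^{-1/2}|\nu_a|+\theta\nu_a\quad(1\le a<a_*),$$
$$w_\theta(a_*)=\epsilon_n,\qquad w_\theta(0)=w_0:=1-\epsilon_n-n^{-1/2}\|\nu\|.$$
Let $\bar w_a=n^{-(1-\rho)/3}$ for $1\le a<a_*$, and $\bar w_{a_*}=\epsilon_n$. For large $n$ and $a\geq1$, we have $\bar w_a\ge\max\{w_\theta(a),n^{-1/2}\}$. Moreover $\sum_{a\ge1}\bar w_a^{1/4}\to0$. Put $\kappa_a=\lceil\sqrt n\,\bar w_a^{1/4}\rceil$, so that $\sum\kappa_a=o(\sqrt n)$.

Given integers $0\le k_a\le2n\bar w_a$ for $a\ge1$, let $k_0=n-\sum_{a\ge1}k_a$ and define the *run model* as follows.

1. Draw independent $Z_a$, uniform on $\{\kappa_a,\dots,2\kappa_a-1\}$. Put $n_a=k_a+Z_a$ for $a\ge1$, and $n_0=n-\sum_{a\ge1}n_a$.
2. Starting at the origin, lay down for $a=0,\dots,a_*$ a run of $n_a+1$ adjacent intervals, with independent exponential lengths of rate $n\lambda_a$.
3. Take as observations the $n_a$ interior division points of each run.

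**Lemma 3.2.** *There is a random density $f$ with the following properties, uniformly in $(k_a)$. It belongs to $\mathcal F_\downarrow$ with probability tending to one. The marginal law of an ordered sample of size $n$ from $f$ is within $o(1)$ of the run model in total variation. For every fixed $j$,*
$$\Theta_j(f)=\sum_{a\ge0}\frac{k_a}{n}\lambda_a^j+O_P(n^{-1/2}).$$

*Proof.* Independently draw $y_a$ uniform on $I_a=[k_a+\kappa_a,k_a+2\kappa_a)$ for $a\ge1$, and $y_0$ gamma with shape $k_0+1$ and rate $1$. Lay down consecutive intervals of lengths $y_a/(n\lambda_a)$. On interval $a\ge1$ set $f=\lambda_a$. On interval $0$ set
$$f=\lambda_0\,\frac{n-\sum_{a\ge1}y_a}{y_0}=\lambda_0\{1+O_P(n^{-1/2})\}.$$
This is a density. The first and last assertions follow from $\lambda_1<\lambda_0<M$ and $\sum\kappa_a=o(\sqrt n)$.

In the run model, let $y_a$ be $n\lambda_a$ times the length of run $a$. In both models, given all $y_a$ and all counts $n_a$, the observations in each interval are uniform order statistics. It therefore suffices to compare the laws of $y_0$ and $(n_a,y_a)_{a\ge1}$.

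First replace the multinomial counts $(n_a)_{a\ge1}$ of the sample by independent Poisson counts with means $y_a$. The distance between $\mathrm{Bin}(n,x)$ and $\mathrm{Poisson}(nx)$ is at most $x$ (Barbour and Hall, 1984). So this step costs at most $\sum_{a\ge1}y_a/n=o(1)$.

The two joint densities of $(n_a,y_a)$ at $(j,y)$ are now
$$\kappa_a^{-1}1\{y\in I_a\}\frac{e^{-y}y^j}{j!}\qquad\text{and}\qquad\kappa_a^{-1}1\{j\in I_a\}\frac{e^{-y}y^j}{j!}.$$
Their distance is the probability, under the first, that $n_a\notin I_a$. Chebyshev's inequality, averaged over $y$, bounds it by $4\sqrt{k_a+2\kappa_a}/\kappa_a\le C\bar w_a^{1/4}$. These bounds sum to $o(1)$.

Finally, the two gamma shapes of $y_0$ differ by $\sum Z_a=o(\sqrt n)$. Consecutive shapes $k$ and $k+1$ are at distance at most $1/(2\sqrt k)$, so the last cost is also $o(1)$. ∎

### 3.3 The bound for disjoint spacings

**Theorem 3.3.** *Let $m\le2r$, and let $\Theta=\Theta_r$, or $\Theta=4VJ$ with $r=2$. Then*
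$$\inf_{\hat\Theta\in\mathcal D_m}\ \sup_{f\in\mathcal F_\downarrow}E\big(\hat\Theta-\Theta(f)\big)^2\ge(1-o(1))\,m\mathcal R_{r,m}(n).$$

*Proof.* By (6), we can choose $I_n\sim(\eta/\lambda_0)^m\Sigma$ with
$$\frac1{w_0}\int\frac{p_0^2}{g_{\lambda_0}}+\frac1{\epsilon_n}\int\frac{p_1^2}{g_\eta}\le I_n. \tag{7}$$
Let $N=\lfloor(n-\sqrt n)/m\rfloor$ and fix $H>0$. Draw $\vartheta$ from the density $H^{-1}\cos^2(\pi\vartheta/(2H))$ on $[-H,H]$. Put $\theta=\vartheta/\sqrt{NI_n}$, which is $o(n^{-1/2})$.

Next draw $(N_a)_{a\ge0}$ from the multinomial law with parameters $N$ and $w_\theta$, and set $k_a=mN_a$ for $a\ge1$. By Chernoff's bound, all $k_a\le2n\bar w_a$ with probability tending to one. Draw $f$ as in Lemma 3.2. By that lemma and (5), for a constant $\Theta^0_n$,
$$\Theta(f)=\Theta^0_n+s_n\{\vartheta+o_P(1)\},\qquad s_n^2=\frac{\eta^{2r}\Sigma^2}{NI_n}\sim\frac{\lambda_0^m\eta^{2r-m}\Sigma}{N}. \tag{8}$$
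Here we used $\sqrt n\,s_n\to\infty$. For $4VJ$ we also used the second part of (5), which makes the variation of $\Theta_1^2$ negligible.

In the run model, $n_a=mN_a+Z_a$ for all $a\ge0$, where $Z_0=n-mN-\sum_{a\ge1}Z_a\ge\sqrt n/2$. Condition on $Z$. Adding $m$ observations to a run creates exactly one further disjoint $m$-spacing inside it. The composition of the spacings that cross the ends of runs is unchanged, and distinct spacings use disjoint exponential lengths.

Hence $\{T_i:i\in\mathcal I\}$ is the union of $N_a$ independent variables with density $g_{\lambda_a}$, for each $a$, and an independent remainder whose law depends only on $Z$. It can thus be generated, without knowledge of $\theta$, from $N$ independent observations with density $\sum_aw_\theta(a)g_{\lambda_a}$.

This density has derivative $p$ in $\theta$, and it is at least $w_0g_{\lambda_0}+\epsilon_ng_\eta$. By the Cauchy–Schwarz inequality and (7), its Fisher information is at most $I_n$. The $N$ observations therefore have information at most $1$ about $\vartheta$. The prior has information $\pi^2/H^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes MSE below by the reciprocal of the sum, so every estimator in the run model satisfies
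$$E(\hat\vartheta-\vartheta)^2\ge(1+\pi^2/H^2)^{-1}-o(1). \tag{9}$$

Given $\hat\Theta$, let $\hat\vartheta$ be the projection of $(\hat\Theta-\Theta^0_n)/s_n$ onto $[-H,H]$. Its loss is bounded, so Lemma 3.2 transfers (9) to sampling from $f$. By (8),
$$|\hat\vartheta-\vartheta|\le\min\{2H,\ |\hat\Theta-\Theta(f)|/s_n+o_P(1)\}.$$
Consequently the maximal MSE over $\mathcal F_\downarrow$ is at least $s_n^2\{(1+\pi^2/H^2)^{-1}-o(1)\}$. Let $n\to\infty$, then $H\to\infty$, and then $\rho\to1$, and use (3). ∎

### 3.4 The bound for overlapping windows

**Theorem 3.4.** *Let $m$, $r$ and $\Theta$ be as in Theorem 3.3. Every sequence $\hat\Theta$ in $\mathcal O_m$ satisfies*
$$\sup_{f\in\mathcal F_\downarrow}E\big(\hat\Theta-\Theta(f)\big)^2\ge(1-o(1))\,\mathcal R_{r,m}(n).$$

*Proof.* Rescale so that $|\varphi_n|\le1$, and write $\varphi=\varphi_n$ and $A=n^{-1}\sum\varphi(W_i)$. Use the preceding prior with $N$ replaced by $n$ and with $k_a=\lfloor nw_\theta(a)\rfloor$ for $a\ge1$. Then (8) holds with $N=n$, and it suffices to prove (9) for the projected estimator in the run model.

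For an infinite sequence of independent exponentials $S_i$ with rate $\lambda$, write $\varphi^{(i)}=\varphi(S_{i+1},\dots,S_{i+m})$ and
$$\bar\varphi(\lambda)=E\varphi^{(0)},\qquad C_\lambda=\sum_i\operatorname{Cov}(\varphi^{(0)},\varphi^{(i)}),\qquad\Delta=\int\bar\varphi\,d\nu.$$

*Step 1: Gaussian approximation.* Condition on $\theta$ and $Z$. Only $O(a_*)$ windows cross the end of a run. The mean of $nA$ is $v(Z)+n\theta\Delta+O(a_*)$, where $v$ does not depend on $\theta$. The runs $1\le a<a_*$ contain $O(n^{1-c})$ windows in total.

Cut runs $0$ and $a_*$ into groups of $\ell=\lfloor n^{1/8}\rfloor$ windows, discarding $m$ windows between groups. In each of these two runs keep $\lfloor(nw_\theta(a)-\sqrt n)/(\ell+m)\rfloor$ groups, a number that does not depend on $\theta$. By $m$-dependence, the centred sum over all other windows has $L^2$ norm $O(n^{1/2-c})$. Thus
$$A=\frac{v(Z)}n+\theta\Delta+n^{-1/2}\sum_j\xi_j+O_P(n^{-1/2-c}).$$
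The $\xi_j$ are independent and centred, their laws are free of $(\theta,Z)$, and they satisfy $|\xi_j|\le2\ell/\sqrt n$ and $\sum E|\xi_j|^2\le C$. The covariance of their sum is $w_0C_{\lambda_0}+\epsilon_nC_\eta+O(1/\ell)$ in operator norm.

Convolution with $N(0,s^2I)$ changes a $1$-Lipschitz function by at most $s\sqrt{d_n}$ and bounds its third directional derivatives by $C/s^2$. Lindeberg's replacement argument then bounds the Wasserstein distance between $\sum\xi_j$ and the Gaussian vector with the same covariance by
$$2s\sqrt{d_n}+Cs^{-2}\ell/\sqrt n .$$
For $s=n^{-1/8}$ this is $n^{-1/8+o(1)}$. Adding independent $N(0,C\ell^{-1}I)$ noise costs a further $n^{-1/16+o(1)}$.

Since $G_n$ has Lipschitz constant $n^{o(1)}$, there is a coupling under which
$$G_n(A)=G_n\big(v(Z)/n+\theta\Delta+n^{-1/2}\zeta\big)+o_P(n^{-1/2}). \tag{10}$$
Here $\zeta\sim N(0,\Omega)$ is independent of $(\theta,Z)$, and $\Omega$ is positive definite with $\Omega\succeq w_0C_{\lambda_0}+\epsilon_nC_\eta$.

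*Step 2: the information.* Let $h$ be a symmetric square integrable function of $m$ variables with $E_\lambda h=0$. We claim that, for every vector $u$,
$$\big(E_\lambda[u^\top\varphi\cdot h]\big)^2\le u^\top C_\lambda u\cdot E_\lambda h^2. \tag{11}$$
Put $h_{[j]}=E_\lambda(h\mid S_1,\dots,S_j)$, so that $h_{[0]}=0$, and define the martingale differences
$$\delta_i=h(S_{i+1},\dots,S_{i+m})-h_{[m-1]}(S_{i+1},\dots,S_{i+m-1}).$$
The conditional expectation of $\delta_i$ given $S_1,\dots,S_m$ vanishes for $i>0$ and for $i\le-m$. For $i=j-m$ with $1\le j\le m$, symmetry shows that it equals $h_{[j]}-h_{[j-1]}$. The sum over $i$ telescopes, giving
$$\sum_iE[u^\top\varphi^{(0)}\delta_i]=E_\lambda[u^\top\varphi\cdot h].$$
The long-run variance of $(\delta_i)$ is $E\delta_0^2\le E_\lambda h^2$. The Cauchy–Schwarz inequality for long-run covariances proves (11).

The likelihood ratio of $(S_1,\dots,S_m)$ between rates $\lambda$ and $\lambda'$ is $g_\lambda(T)/g_{\lambda'}(T)$. Therefore
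$$\Delta=E_{\lambda_0}\Big[\varphi\,\frac{p_0(T)}{g_{\lambda_0}(T)}\Big]+E_\eta\Big[\varphi\,\frac{p_1(T)}{g_\eta(T)}\Big].$$
Apply (11) to both terms and use (7). We obtain $(u^\top\Delta)^2\le I_n\,u^\top\Omega u$ for every $u$, that is, $\Delta^\top\Omega^{-1}\Delta\le I_n$.

The Gaussian model in (10) thus has information at most $1$ about $\vartheta$, even when $Z$ is known. The van Trees inequality and (10) give (9), and the proof ends as before. ∎

**Remark 3.5.** No estimator, even one using the whole sample, has maximal MSE $o(1/n)$. Let $f$ equal $(1/2+s)M$ on $[0,1/M)$ and $(1/2-s)M$ on $[1/M,2/M)$. This is a Bernoulli model, and both $\Theta_r$ and $VJ$ have nonzero derivative at $s=1/4$. Comparing $s=1/4$ with $s=1/4+n^{-1/2}$ gives the lower bound $c/n$. The order in Theorem 2.4 for $m>2r$ is therefore also optimal.

## 4. Conclusion

For bounded densities of bounded variation, we have determined the minimax MSE of fixed-window estimators of varextropy in the classes $\mathcal D_m$ and $\mathcal O_m$. The result includes the exact constant for $m\le4$, and gives the order for $m\ge5$. A growing window is not needed for mean square consistency, since simple spacings already give the order $(\log n)^3/n$. Within either class, the order $1/n$ requires five consecutive spacings for varextropy and three for extropy.

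The lower bound in $\mathcal D_m$ places no regularity condition on the estimator. For overlapping windows it uses the conditions defining $\mathcal O_m$. We have not determined whether it extends to arbitrary functions of the unordered overlapping $m$-spacings when $2\le m\le4$.

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473–480.

Chaudhary, S. K. and Gupta, N. (2024). Extropy and varextropy estimators with applications. arXiv:2401.13065.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goodarzi, F. and Zamini, R. (2024). On the estimation of varextropy under complete data. arXiv preprint.

Hall, P. (1984). Limit theorems for sums of general functions of $m$-spacings. *Math. Proc. Cambridge Philos. Soc.* 96, 517–532.

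Holst, L. (1979). Asymptotic normality of sum-functions of spacings. *Ann. Probab.* 7, 1066–1072.

Lad, F., Sanfilippo, G. and Agrò, G. (2015). Extropy: complementary dual of entropy. *Statist. Sci.* 30, 40–58.

Leonenko, N., Pronzato, L. and Savani, V. (2008). A class of Rényi information estimators for multidimensional densities. *Ann. Statist.* 36, 2153–2182.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Lockhart, R. A. (2016). Inefficient best invariant tests. arXiv:1608.05994.

Olver, F. W. J. et al., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Pyke, R. (1965). Spacings. *J. Roy. Statist. Soc. B* 27, 395–449.

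Rebafka, T. and Roueff, F. (2010). Nonparametric estimation of the mixing density using polynomials. arXiv:1002.4516.

Ryu, J. J., Ganguly, S., Kim, Y.-H., Noh, Y.-K. and Lee, D. D. (2022). Nearest neighbor density functional estimation from inverse Laplace transform. *IEEE Trans. Inform. Theory* 68. arXiv:1805.08342.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

van Es, B. (1992). Estimating functionals related to a density by a class of statistics based on spacings. *Scand. J. Statist.* 19, 61–72.

Vaselabadi, N. M., Tahmasebi, S., Kazemi, M. R. and Buono, F. (2021). Results on varextropy measure of random variables. *Entropy* 23, 356.

Vasicek, O. (1976). A test for normality based on sample entropy. *J. Roy. Statist. Soc. B* 38, 54–59.
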